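\documentclass[9pt,twocolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Second-Order Control Lyapunov Functions: A Linear, Necessary and Sufficient Condition for Sampled-Data Stabilization of Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lie algebraic extensions of the Artstein--Sontag condition give sufficient criteria for sampled-data stabilization in terms of a smooth control Lyapunov function. This work gives a criterion which is also necessary, and which is linear in the unknown function. A smooth system $\dot x=f(x)+\sum u_ig_i(x)$ with $f(0)=0$ and unconstrained inputs is globally asymptotically controllable, or equivalently stabilizable by a possibly unbounded sampled-data feedback, if and only if the inequality $f\varphi+\sum g_i^2\varphi>0$ has a smooth positive solution on $\R^n\setminus\{0\}$ that tends to infinity at zero and to zero at infinity. Equivalently, some smooth $V$ satisfies the Artstein--Sontag condition with $fV+\sum g_i^2V$ in place of $fV$. No rank condition is assumed. For inputs in a polytope containing zero, the criterion consists of one linear inequality for each vertex. For polynomial systems we obtain semidefinite programs which approximate from inside, with convergence in volume, the set of states that can be steered into a target ball without leaving a given ball. For homogeneous polynomial systems with unconstrained inputs, global asymptotic controllability is equivalent to feasibility of some member of a countable family of linear matrix inequalities. An example shows that the second-order term cannot be dropped.
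\end{abstract}

\section{Introduction}
The description of stabilizability by means of Lyapunov functions has been the subject of many works; see for instance \cite{Art}, \cite{CLSS}, \cite{Rif}, \cite{Son83}, \cite{Son89}, \cite{Tsi89} and their references. Consider the affine system
\begin{equation}\label{1.1}
\begin{split}
&\dot x=F(x,u):=f(x)+\sum_{i=1}^m u_ig_i(x),\\
&x\in\R^n,\quad u\in U\subset\R^m,\quad f(0)=0 .
\end{split}
\end{equation}
For $U=\R^m$, the Artstein--Sontag theorem provides a stabilizing feedback, smooth away from zero, whenever a smooth, positive definite and proper function $V$ satisfies, for $x\neq0$,
\begin{equation}\label{1.2}
(g_1V)(x)=\dots=(g_mV)(x)=0\ \Rightarrow\ (fV)(x)<0 .
\end{equation}
Many asymptotically controllable systems admit no such function, and two remedies have been developed. The first gives up the use of a single smooth function. It leads to converse theorems with continuous \cite{Son83}, \cite{LM}, semiconcave \cite{Rif} or patchy \cite{GPT} control Lyapunov functions. The second keeps $V$ smooth and weakens \eqref{1.2} by means of Lie brackets. This is the approach of Tsinias \cite{Tsi10}, \cite{Tsi12}, Tsinias and Theodosis \cite{TT}, and Chrysafi and Tsinias \cite{CT}; see also Motta and Rampazzo \cite{MR} for the driftless case. For smooth $V$, these works give increasingly general sufficient conditions. They lead to the question of whether some condition on finitely many derivatives of a smooth $V$ is also necessary.

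In the present paper we show that two derivatives are enough for every smooth system \eqref{1.1} with unconstrained inputs. It suffices to replace $f$ in \eqref{1.2} by the operator
\begin{equation}\label{1.3}
L:=f+g_1^2+\dots+g_m^2 .
\end{equation}
Moreover, nothing is lost by looking for $V$ as a decreasing function of a solution of the \emph{linear} inequality $L\varphi>0$. The search for a smooth control Lyapunov function, in this extended sense, is therefore a convex problem, and it is solvable exactly when the system is globally asymptotically controllable. We also treat inputs in a polytope, and derive finite dimensional convex tests for polynomial systems.

We next give the definitions. Inputs are measurable, locally essentially bounded and take values in $U$, and $\pi(t,x,u)$ denotes the trajectory that starts from $x$ at $t=0$. System \eqref{1.1} is \emph{globally asymptotically controllable (GAC)} if from every $x$ some trajectory tends to zero as $t\to\infty$, and if for every $\varepsilon>0$ there is $\delta>0$ such that, for $|x|\le\delta$, this trajectory can be chosen in the ball $\{|y|<\varepsilon\}$. The definition in \cite{Son83}, \cite{CLSS} also asks for a uniform bound on the inputs used near zero, so it implies ours.

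A \emph{partition} is a sequence $0=T_1<T_2<\dots$ which tends to infinity and has bounded gaps. Following \cite{TT}, \cite{CT}, we call \eqref{1.1} \emph{semiglobally asymptotically stabilizable by sampled-data feedback (SDF-SGAS)} if the following holds. To each $R>0$ and each partition there correspond a neighborhood $\mathcal O\supset\{|x|\le R\}$ of zero and a map $k:\R^+\times\mathcal O\to U$, with every $k(\cdot,x)$ measurable and essentially bounded, such that for
\begin{equation}\label{1.4}
\dot x=F\big(x,k(t,x(T_\nu))\big),\quad t\in[T_\nu,T_{\nu+1}),
\end{equation}
zero is Lyapunov stable and attracts all solutions with $x(0)\in\mathcal O$. The Lie algebraic conditions in \cite{TT}, \cite{CT} are designed to give $V$ the following \emph{short-time decrease property}: for every $x\neq0$ and $\sigma>0$ there are $\tau\in(0,\sigma]$ and an input $u$ with
\begin{equation}\label{1.5}
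\begin{split}
&V(\pi(\tau,x,u))<V(x),\\
&V(\pi(t,x,u))\le2V(x),\quad 0\le t\le\tau .
\end{split}
\end{equation}

Section II states the main results (Propositions 1--4) and compares them with earlier work. The proofs are given in Section III, and Section IV is devoted to an example.

We use the following notation. For a vector field $X$ and a function $V$ we write $XV:=(DV)X$ and $X^2V:=X(XV)$. Smooth means $C^\infty$, and $e_1,\dots,e_m$ is the standard basis of $\R^m$. Inequalities between vectors are understood componentwise. A \emph{pole function} is a smooth $\varphi:\R^n\setminus\{0\}\to(0,\infty)$ with $\varphi(x)\to\infty$ as $x\to0$ and $\varphi(x)\to0$ as $|x|\to\infty$. Pole functions form a convex cone. The reciprocal of a pole function, extended by zero at the origin, is continuous, positive definite and proper.

\section{Main Results}
Throughout, $f,g_1,\dots,g_m$ are smooth. The fields $g_i$ may vanish or be linearly dependent, and nothing is assumed about the Lie algebra of the system. The first result is the central one.

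\begin{prop}
For system \eqref{1.1} with $U=\R^m$, the following statements are equivalent.

(a) The system is GAC.

(b) There is a pole function $\varphi$ such that
\begin{equation}\label{2.1}
(f\varphi)(x)+\sum_{i=1}^m(g_i^2\varphi)(x)>0,\quad x\neq0 .
\end{equation}

(c) There is a smooth, positive definite and proper $V:\R^n\to\R^+$ such that, for every $x\ne0$,
\begin{equation}\label{2.2}
\begin{split}
&(g_1V)(x)=\dots=(g_mV)(x)=0\\
&\qquad\Rightarrow\ (fV)(x)+\sum_{i=1}^m(g_i^2V)(x)<0 .
\end{split}
\end{equation}

(d) Some smooth, positive definite and proper function has the short-time decrease property.

(e) The system is SDF-SGAS.

When they hold, $\varphi$ can be chosen with $L\varphi>\varphi$, and the stabilization is global: there is a continuous, positive definite and proper $W$ such that, for every partition, some sampled-data feedback defined on $\R^+\times\R^n$ gives
\begin{equation}\label{2.3}
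W(x(t))\le e^{-t}W(x(0)),\quad t\ge0,
\end{equation}
along all solutions of \eqref{1.4}.
\end{prop}

\begin{rem}
Every alternative in \cite[Proposition 2]{CT} and \cite[Proposition 3]{TT} requires $fV\le0$ wherever $gV=0$. Section IV gives a GAC system for which no $C^1$ positive definite function meets this requirement. Hence no enlargement of those lists of brackets can produce a necessary condition. Condition \eqref{2.2} allows $fV>0$ at points where $V$ is sufficiently concave along a control field. We do not claim that a \emph{given} function with the short-time decrease property satisfies \eqref{2.2}, only that some function then does. Second derivatives along the control fields were used in sufficient conditions for small-time attainability by Soravia \cite{Sor}.
\end{rem}

\begin{rem}
The pole functions satisfying \eqref{2.1} form a convex cone. In contrast, the set of pairs consisting of a continuous feedback and a Lyapunov function for it need not even be connected; see \cite{PP}, \cite{Ran}. Rantzer's density criterion \cite{Ran} is convex, but it gives convergence from almost every initial state, whereas \eqref{2.1} gives stability and convergence from every initial state. When all $g_i$ vanish, the implication (a)$\Rightarrow$(c) is the classical smooth converse Lyapunov theorem \cite{Kur}, \cite{LSW}.
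\end{rem}

\begin{rem}
The operator $L$ generates the diffusion obtained by feeding white noise into the inputs of \eqref{1.1}. Its relation to the trajectories of \eqref{1.1} is classical, through the maximum principle of Bony \cite{Bony} and the support theorem of Stroock and Varadhan \cite{SV}. Our proof adapts Bony's argument and uses no probability. For this diffusion, \eqref{2.2} is a stochastic control Lyapunov condition in the sense of \cite{Flo}. Artificial noise has been used to stabilize particular classes of systems in \cite{NTWY}, \cite{Ela}. Linearization of a stochastic Bellman equation by a change of the unknown is the logarithmic transformation \cite{Fle}, which was used in \cite{LHB} to compute stochastic control Lyapunov functions. To our knowledge, the new point is that \eqref{2.1} has a smooth solution, with the required behavior at zero and at infinity, under deterministic asymptotic controllability alone and without hypoellipticity.
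\end{rem}

The next result concerns bounded feedback, which is the second theme of \cite{CT}. Here statement (d) is no longer necessary (see Section IV), but linearity is preserved if several functions are used.

\begin{prop}
Let $U=\mathrm{co}\{v_1,\dots,v_N\}$ contain zero, and put $f_j:=F(\cdot,v_j)$. The following statements are equivalent.

(a) System \eqref{1.1} is GAC with inputs in $U$.

(b) There are pole functions $\varphi_1,\dots,\varphi_N$ such that, on $\R^n\setminus\{0\}$,
\begin{equation}\label{2.4}
f_j\varphi_j+\sum_{l=1}^N(\varphi_l-\varphi_j)>\varphi_j,\quad j=1,\dots,N .
\end{equation}

(c) System \eqref{1.1} is SDF-SGAS by feedback with values in $U$.

When they hold, the stabilization is global in the sense of \eqref{2.3}, with $W=1/\max_j\varphi_j$.
\end{prop}

\begin{rem}
Inequalities \eqref{2.4} have the form of the Lyapunov--Metzler inequalities of Geromel and Colaneri \cite{GC} for switched linear systems. There the coupling rates are unknowns, and the result is a bilinear sufficient condition. Here all rates equal one.
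\end{rem}

From now on we treat both settings together.

\textbf{CASE A}: $U=\R^m$. We put $N:=1$, $L_1:=L$ and $\varphi_1:=\varphi$.

\textbf{CASE B}: $U$ is as in Proposition 2. We put $L_j:=f_j$.

For $\varphi=(\varphi_1,\dots,\varphi_N)$ define
\begin{equation}\label{2.5}
(\A\varphi)_j:=L_j\varphi_j+\sum_{l\ne j}\varphi_l-N\varphi_j .
\end{equation}
Thus $\A\varphi>0$ means $L\varphi>\varphi$ in Case A, and \eqref{2.4} in Case B. With $\varphi$ we associate a static law $\kappa$. In Case A it depends on a small parameter $\lambda>0$:
\begin{subequations}\label{2.6}
\begin{equation}\label{2.6a}
\begin{split}
&\kappa(x):=\frac{sm}{\lambda}\,e_i,\ \text{where } (i,s)\in\{1,\dots,m\}\times\{\pm1\}\\
&\text{maximizes } s(g_i\varphi)(x)+\lambda(g_i^2\varphi)(x).
\end{split}
\end{equation}
In Case B,
\begin{equation}\label{2.6b}
\kappa(x):=v_j,\ \text{where } j \text{ maximizes } \varphi_j(x).
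\end{equation}
\end{subequations}
Ties are broken arbitrarily. For $m=1$, \eqref{2.6a} is a relay on the sign of $g\varphi$.

Let $B\subset\Omega$ be nonempty bounded open sets, and let $\D$ be the set of states that can be steered into $B$ without leaving $\Omega$. Denote by $\F$ the convex set of all $N$-tuples $\varphi$ of \emph{polynomials} with
\begin{equation}\label{2.7}
\A\varphi>0\ \text{on}\ \overline\Omega\setminus B,\quad
\varphi<0\ \text{on}\ \partial\Omega,\quad
\varphi<1\ \text{on}\ \overline\Omega,
\end{equation}
and put $\D_\varphi:=\{x\in\Omega:\varphi_1(x)>0\}$.

\begin{prop}
In both Cases A and B the following hold.

(i) $\D_\varphi\subset\D$ for every $\varphi\in\F$. More precisely, let $K\subset\D_\varphi$ be compact and, in Case A, let $\lambda$ be a sufficiently small constant. Then the law \eqref{2.6}, sampled and held on any partition with sufficiently small gaps, steers every point of $K$ into $B$ without leaving $\Omega$.

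(ii) Every compact subset of $\D$ lies in $\D_\varphi$ for some $\varphi\in\F$.

(iii) If $\varphi^d\in\F$, $d=1,2,\dots$, is a maximizing sequence for the linear functional $\int_\Omega\varphi_1\,dx$, then the volume of $\D\setminus\D_{\varphi^d}$ tends to zero.

(iv) If $f,g_1,\dots,g_m$ are polynomial and $B,\Omega$ are balls, such a sequence is obtained by solving a sequence of semidefinite programs.
\end{prop}

\begin{rem}
The hierarchy of Henrion and Korda \cite{HK} approximates controlled regions of attraction from outside, and the inner approximations of \cite{KHJ} concern systems without inputs. Inequalities similar to \eqref{2.7} are used in the reach-avoid analysis of diffusions \cite{XZF}. The idea of treating the input as random in order to obtain a convex problem appears, for discrete-time systems, in \cite{Wu}. Proposition 3 gives inner approximations for deterministic continuous-time control systems, together with their convergence and a feedback law.
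\end{rem}

For homogeneous systems, GAC itself has a finite dimensional certificate. Let $\alpha_1,\dots,\alpha_n$ be positive integers with product $\alpha$, and put $\Delta_sx:=(s^{\alpha_1}x_1,\dots,s^{\alpha_n}x_n)$ for $s>0$. A vector field $X$ is homogeneous of degree $\beta$ if $X(\Delta_sx)=s^\beta\Delta_sX(x)$. Define
\[
\varrho(x):=\Big(\sum_{k=1}^n x_k^{2\alpha/\alpha_k}\Big)^{1/(2\alpha)},\qquad \Sigma:=\{\varrho=1\}.
\]

\begin{prop}
Let $U=\R^m$, and let $f,g_1,\dots,g_m$ be polynomial and homogeneous with respect to $\Delta$, of arbitrary degrees. Then \eqref{1.1} is GAC if and only if there are an integer $p\ge1$ and a polynomial $q$ such that
\begin{equation}\label{2.8}
\varphi(x):=\varrho(x)^{-p}\,q(\Delta_{1/\varrho(x)}x)
\end{equation}
satisfies $\varphi>0$ and $L\varphi>0$ on $\Sigma$. Consequently, \eqref{1.1} is GAC if and only if some member of an explicit countable family of linear matrix inequalities is feasible.
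\end{prop}

\begin{rem}
For homogeneous systems without inputs, a complete hierarchy based on rational Lyapunov functions is due to Ahmadi and El Khadir \cite{AK}. We give no bound on the degrees in Propositions 3 and 4, so infeasibility of finitely many of the programs does not disprove controllability.
\end{rem}

\section{Proof of main results}
We need two lemmas. The first produces solutions of the linear inequalities from controllability, and the second produces inputs from such solutions.

\begin{lem}
Let $B\subset\Omega\subset\R^n$ be open, not necessarily bounded. Let $K\subset\Omega$ be a compact set, each point of which can be steered into $B$ without leaving $\Omega$. Then there is $\varphi\in C_c^\infty(\Omega;\R^N)$ such that
\begin{equation}\label{3.1}
\begin{aligned}
\varphi&\ge0\ \text{on}\ \Omega, & \A\varphi&\ge0\ \text{on}\ \Omega\setminus B,\\
\varphi&>0\ \text{on}\ K, & \A\varphi&>0\ \text{on}\ K\setminus B .
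\end{aligned}
\end{equation}
In Case A this remains true if $L$ is replaced by $a_0f+\sum a_ig_i^2$, where $a_0,\dots,a_m$ are smooth positive functions on $\Omega$.
\end{lem}

\textbf{Proof of Lemma 1:} In Case A we work with the weighted operator, still denoted by $L$. Let $\mathcal C$ be the convex cone of all $\varphi\in C_c^\infty(\Omega;\R^N)$ satisfying the first line of \eqref{3.1}. Define the open sets
\[
Q_j:=B\cup\bigcup_{\varphi\in\mathcal C}\{x\in\Omega:(\A\varphi)_j(x)>0\}.
\]
We show that these sets coincide, and that no trajectory in $\Omega$ enters them from outside.

\textbf{Step 1} (compensation): Let $\psi\in C_c^\infty(\Omega;\R^N)$ be nonnegative. Assume that, for each $j$, we have $(\A\psi)_j\ge0$ outside a compact set $E_j\subset Q_j$. The compact set $E_j\setminus B$ is covered by finitely many of the sets $\{(\A\varphi)_j>0\}$, $\varphi\in\mathcal C$. Adding all the functions so selected, for all $j$, we obtain $\zeta\in\mathcal C$ with $(\A\zeta)_j>0$ on $E_j\setminus B$ for every $j$. Hence, for a large constant $M$,
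\begin{equation}\label{3.2}
\psi+M\zeta\in\mathcal C,\quad (\A(\psi+M\zeta))_j>0\ \text{on}\ E_j\setminus B .
\end{equation}
Since $\A\zeta\ge0$ outside $B$, it follows that
\begin{equation}\label{3.3}
\{x\in\Omega:(\A\psi)_l(x)>0\}\subset Q_l,\quad l=1,\dots,N .
\end{equation}

As a first application, let $x\in Q_j$. Choose a nonnegative $\psi_j\in C_c^\infty(Q_j)$ with $\psi_j(x)>0$, and put $\psi_l:=0$ for $l\neq j$. Then $(\A\psi)_l=\psi_j\geq0$ for $l\ne j$. Applying \eqref{3.3} with $E_j=\mathrm{supp}\,\psi_j$ and the other $E_l$ empty, we get $x\in Q_l$. Thus all $Q_j$ equal one set $Q$. Put $Z:=\Omega\setminus Q$. This set is closed in $\Omega$ and disjoint from $B$.

\textbf{Step 2} (a maximum principle on $Z$): Call $(y,h)$ a \emph{test pair} if $y\in Z$, the function $h$ is smooth near $y$, and the restriction of $h$ to $Z$ has a local maximum at $y$. We claim that every test pair satisfies
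\begin{equation}\label{3.4}
(L_jh)(y)\le0,\quad j=1,\dots,N .
\end{equation}
Suppose that $(L_jh)(y)>0$. We may replace $h$ by $h-h(y)-|x-y|^4$, which does not change this number. Then $h(y)=0$, and there are $\rho,c>0$ such that the ball $\{|x-y|\le3\rho\}$ lies in $\Omega$, we have $L_jh\ge c$ on this ball, and $h(x)\le-|x-y|^4$ at those of its points which belong to $Z$.

Fix $\mu>0$ with $\mu<\rho^4$ and $2N\mu<c$. Let $\chi\ge0$ be smooth, equal to one for $|x-y|\le2\rho$, and supported in $\{|x-y|<3\rho\}$. Let $\theta:\R\to\R$ be smooth and convex, with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$. Convexity gives $\theta(s)\le s\theta'(s)$ for all $s$. Define
\[
\psi_j:=\chi\,\theta(h+\mu),\qquad \psi_l:=0\quad(l\ne j).
\]
Then $(\A\psi)_l\ge0$ for $l\ne j$. For $|x-y|<2\rho$, the chain rule and $\theta''\ge0$ give
\begin{equation}\label{3.5}
(\A\psi)_j\ge\theta'(h+\mu)\,\big(c-N(h+\mu)\big).
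\end{equation}
Let $z\in Z$. If $|z-y|<\rho$, then $h<\mu$ near $z$, so the right side of \eqref{3.5} is nonnegative near $z$. If $|z-y|\ge\rho$, then either $z\notin\mathrm{supp}\,\chi$ or $h(z)+\mu<0$, so $\psi$ vanishes near $z$. Therefore the closure of $\{(\A\psi)_j<0\}$ is a compact subset of $Q$, and Step 1 applies. By \eqref{3.5} we have $(\A\psi)_j(y)>0$, so \eqref{3.3} gives $y\in Q$. This contradiction proves \eqref{3.4}.

\textbf{Step 3} (invariance, as in \cite{Bony}): Let $Y(t,x)$ be a linear combination of $f,g_1,\dots,g_m$ whose coefficients are bounded measurable functions of $t$. Assume that $Dh(y)Y(t,y)\le0$ for all $t$ and all test pairs. We claim that a solution of $\dot x=Y(t,x)$ that starts in $Z$ remains in $Z$ as long as it remains in $\Omega$.

Since $Z$ is closed in $\Omega$, it suffices to prove this for a short time after an instant $t_0$ with $x(t_0)\in Z$. For $t$ near $t_0$, the point $x(t)$ has a nearest point $y$ in $Z$, and $(y,-|\cdot-x(t)|^2)$ is a test pair. The Lipschitz function $\xi(t):=\mathrm{dist}(x(t),Z)^2$ thus satisfies, almost everywhere,
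\[
\begin{split}
\dot\xi&=2\langle x-y,Y(t,x)\rangle\\
&\le2\langle x-y,Y(t,x)-Y(t,y)\rangle\le \mathrm{const}\cdot\xi .
\end{split}
\]
Gronwall's inequality gives $\xi=0$ for a short time after $t_0$, as required.

\textbf{Step 4}: We show that every test pair satisfies
\begin{equation}\label{3.6}
Dh(y)F(y,u)\le0,\quad u\in U .
\end{equation}
In Case B this follows from \eqref{3.4} by taking convex combinations. Consider Case A, and assume without loss of generality that $h(y)=0$. Applying \eqref{3.4} to the test pair $(y,e^{Mh})$, we find
\[
(Lh)(y)+M\sum_{i=1}^m a_i(y)\,\big((g_ih)(y)\big)^2\le0
\]
for every $M>0$. Hence $(g_ih)(y)=0$ for all $i$ and all test pairs. For small $w\in\R^m$, let $\Gamma_w$ denote the time-one map of the field $\sum w_ig_i$. By Step 3, $\Gamma_w(x)\in Z$ for all $x\in Z$ near $y$ and all small $w$.

It remains to prove that $(fh)(y)\le0$. For this purpose we flatten $h$ along the control fields. Fix $\eta>0$ and put
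\[
H(x,w):=h(\Gamma_w(x))-\eta|w|^2 .
\]
The function $w\mapsto h(\Gamma_w(y))$ has a local maximum at zero, so $D_wH(y,0)=0$ and $D_w^2H(y,0)\le-2\eta I$. Choose a ball centered at $w=0$ on which $H(x,\cdot)$ is strictly concave for all $x$ near $y$. By the implicit function theorem, for $x$ near $y$ its maximum over this ball is attained at a critical point $w(x)$, which is smooth in $x$ and satisfies $w(y)=0$. Put $\tilde h(x):=H(x,w(x))$.

For $x\in Z$ near $y$ we have $\tilde h(x)\le0=\tilde h(y)$, so $(y,\tilde h)$ is a test pair. Also $D\tilde h(y)=Dh(y)$. Finally, for small $t$,
\[
\tilde h(\Gamma_{te_i}(y))\ge H(\Gamma_{te_i}(y),-te_i)=-\eta t^2,
\]
with equality at $t=0$, whence $(g_i^2\tilde h)(y)\ge-2\eta$. Now \eqref{3.4} gives
\[
0\ge(L\tilde h)(y)\ge a_0(y)(fh)(y)-2\eta\sum_{i=1}^ma_i(y).
\]
Letting $\eta\to0$, we obtain \eqref{3.6}.

\textbf{Step 5}: By Steps 3 and 4, no point of $Z$ can be steered into $B$ without leaving $\Omega$. Hence $K\subset Q$. Let all components of $\psi$ equal one nonnegative function in $C_c^\infty(Q)$ that is positive on $K$, and let each $E_j$ be the support of this function. Then $\psi+M\zeta$, as given by \eqref{3.2}, satisfies \eqref{3.1}. \hfill$\blacksquare$

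\medskip
For the second lemma we allow $\lambda$ in \eqref{2.6a} to be a smooth positive function of $x$. In Case B put $\Psi:=\max_j\varphi_j$. In Case A put
\begin{equation}\label{3.7}
\psi_{i,s}:=\varphi+s\lambda\,g_i\varphi+\lambda^2g_i^2\varphi,\qquad \Psi:=\max_{i,s}\psi_{i,s}.
\end{equation}
The correction terms in \eqref{3.7} are those of the perturbed test function method \cite{Kus}. In both cases, \eqref{2.6} selects an index at which the maximum defining $\Psi$ is attained.

\begin{lem}
Let $\varphi$ be smooth, with $\A\varphi>0$, on an open set $G$. There is a continuous $\lambda_0:G\to(0,1]$ with the following property. Let $E\subset G$ be compact and, in Case A, assume that $\lambda+|D\lambda|\le\lambda_0$ on $E$. Then there is $\tau>0$ such that the trajectory with constant input $\kappa(x)$ stays in $G$ and satisfies
\begin{equation}\label{3.8}
\Psi(\pi(t,x,\kappa(x)))\ge e^t\Psi(x),\quad x\in E,\ 0\le t\le\tau .
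\end{equation}
\end{lem}

\textbf{Proof of Lemma 2:} Let $\psi$ be one of the functions whose maximum is $\Psi$, and let $u(x)$ be the input value that \eqref{2.6} associates with its index. We first show that
\begin{equation}\label{3.9}
\begin{split}
&x\in E,\ \ \psi(x)=\Psi(x)\\
&\qquad\Rightarrow\ D\psi(x)F(x,u(x))>\psi(x).
\end{split}
\end{equation}
In Case B this holds because the sum in \eqref{2.4} is nonpositive at a maximizing index.

In Case A put $\omega:=\lambda+|D\lambda|$ and consider points where $\omega\le1$. We write $O(\omega)$ for terms bounded by $C(x)\omega(x)$, where $C$ is continuous on $G$ and independent of $\lambda$. Differentiating \eqref{3.7}, we find $f\psi_{i,s}=f\varphi+O(\omega)$ and
\[
\begin{split}
\frac{s}{\lambda}\,g_i\psi_{i,s}
&=(1+s\,g_i\lambda)\frac{s\,g_i\varphi}{\lambda}+g_i^2\varphi+O(\omega)\\
&=(1+s\,g_i\lambda)\frac{\psi_{i,s}-\varphi}{\lambda^2}+O(\omega).
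\end{split}
\]
At a maximizing pair $(i,s)$, the quotient $(\psi_{i,s}-\varphi)/\lambda^2$ is at least its average over all $2m$ pairs, which is $\frac1m\sum_lg_l^2\varphi$. If $\omega$ is so small that $|g_i\lambda|\le1$, we conclude that
\[
f\psi_{i,s}+\frac{sm}{\lambda}\,g_i\psi_{i,s}-\psi_{i,s}\ge L\varphi-\varphi+O(\omega).
\]
Since $L\varphi-\varphi$ is continuous and positive, a suitable choice of $\lambda_0$ gives \eqref{3.9}.

The set $\{x\in E:\psi(x)=\Psi(x)\}$ is compact. For $x$ in this set and small $t$, the trajectory $\pi(t,x,u(x))$ lies in $G$. The time derivative of $e^{-t}\psi(\pi(t,x,u(x)))$ is continuous in $(t,x)$ and, by \eqref{3.9}, positive at $t=0$. It is therefore positive on an interval $[0,\tau]$ independent of $x$. There are finitely many indices and $\Psi\ge\psi$, so \eqref{3.8} follows. \hfill$\blacksquare$

\medskip
\textbf{Proof of Propositions 1 and 2:} We use the following consequence of GAC.

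\emph{Property P}: Every state can be steered into every neighborhood of zero. For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for initial states with $|x|\le\delta(\varepsilon)$, this can be done inside the ball $\{|y|<\varepsilon\}$.

\textbf{Step 1}: \emph{Property P gives pole functions with $\A\varphi>0$.} Put $r_0:=\infty$ and $r_1:=1$, and choose $0<r_{k+1}<\min\{r_k/2,\delta(r_k)\}$ for $k\geq1$. For $k\ge0$ define
\[
K_k:=\{r_{k+1}\le|x|\le r_k\},\quad B_k:=\{r_{k+2}<|x|<r_{k+1}\}.
\]
Let $k\ge1$. Each point of $K_k$ can be steered arbitrarily close to zero inside $\{|x|<r_{k-1}\}$. Stopping when the norm first equals $(r_{k+1}+r_{k+2})/2$, we reach $B_k$ without leaving $\Omega_k:=\{r_{k+2}<|x|<r_{k-1}\}$. Let $\varphi^k$ be given by Lemma 1 for $(\Omega_k,B_k,K_k)$, and extend it by zero.

For $k=0$, apply Lemma 1 with $\Omega_0:=\{|x|>r_2\}$ and $B_0$ to each shell $\{l\le|x|\le l+1\}$, $l=1,2,\dots$. Multiply the $l$-th function by a positive constant so that its $C^l$ norm is at most $2^{-l}$, and let $\varphi^0$ be the sum. Then $\varphi^0$ is smooth, tends to zero at infinity, vanishes outside $\Omega_0$, and satisfies \eqref{3.1} for $(\Omega_0,B_0,K_0)$.

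Put $c_0:=1$ and choose $c_1,c_2,\dots>0$ successively so large that
\[
c_k\A\varphi^k+c_{k-1}\A\varphi^{k-1}>0,\quad c_k\varphi^k\ge k\quad\text{on}\ K_k .
\]
The sum $\varphi:=\sum_{k\ge0}c_k\varphi^k$ is locally finite on $\R^n\setminus\{0\}$. Its components are positive and tend to infinity at zero, and $\varphi=\varphi^0$ for large $|x|$. Hence they are pole functions. The set $K_k$ meets $B_l$ only if $l=k-1$, so $\A\varphi^l\ge0$ on $K_k$ for all other $l$. Therefore $\A\varphi>0$ on every $K_k$, $k\ge0$, that is, on $\R^n\setminus\{0\}$.

\textbf{Step 2}: \emph{Pole functions with $\A\varphi>0$ give \eqref{2.3}.} We apply Lemma 2 with $G=\R^n\setminus\{0\}$. In Case A we first decrease $\lambda_0$ so that $\lambda\le\lambda_0$ implies $|\Psi-\varphi|\le\varphi/2$. We then take $\lambda:=\sum_{l\ge1} b_l\chi_l$, where $\{\chi_l\}$ is a smooth, locally finite partition of unity on $G$ with compact supports, and the constants $b_l>0$ satisfy $b_l(\chi_l+|D\chi_l|)\le2^{-l}\lambda_0$. Thus $\lambda+|D\lambda|\le\lambda_0$ on $G$. In both cases, the function $W:=1/\Psi$, with $W(0):=0$, is continuous, positive definite and proper.

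Let $T$ bound the gaps of the given partition. Fix $x\ne0$ and put
\[
\mu:=e^{-T}W(x),\qquad E:=\{y:\mu/2\le W(y)\le W(x)\}.
\]
Take $\tau$ from Lemma 2, and decrease it so that trajectories with zero input starting in $\{W\le\mu/2\}$ stay in $\{W\le\mu\}$ for time $\tau$. Define an input $u_x$ on $[0,T]$ recursively. At each instant $0,\tau,2\tau,\dots$, let $y$ be the state reached from $x$. On the next interval of length $\tau$, use $\kappa(y)$ if $y\in E$, and zero if $W(y)<\mu/2$. By \eqref{3.8} and induction, these are the only possibilities, and
\begin{equation}\label{3.10}
W(\pi(t,x,u_x))\le e^{-t}W(x),\quad 0\le t\le T .
\end{equation}
For $x=0$ let $u_x:=0$. Now define $k(t,x):=u_x(t-T_\nu)$ for $t\in[T_\nu,T_{\nu+1})$. For each $x$, the map $k(\cdot,x)$ is piecewise constant and takes finitely many values, all in $U$. Applying \eqref{3.10} on consecutive sampling intervals gives \eqref{2.3}. In particular, the system is SDF-SGAS.

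Solutions of \eqref{1.4} are trajectories of \eqref{1.1} with admissible inputs, so SDF-SGAS implies GAC. Steps 1 and 2 therefore prove Proposition 2. They also show that, in Proposition 1, Property P and statements (a), (e) are equivalent, and that they imply (b) and the final assertions. It remains to prove (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$P in Case A.

\textbf{Step 3}: (b)$\Rightarrow$(c). By \cite[Lemma 4.3]{LSW}, a continuous positive definite function which is smooth away from zero becomes smooth on $\R^n$ after composition with a suitable function of class $K_\infty$, smooth and with positive derivative on $(0,\infty)$. Applying this to $1/\varphi$, we obtain a smooth, positive definite and proper $V$ such that $V=\gamma(\varphi)$ away from zero, with $\gamma'<0$. Then $g_iV=\gamma'(\varphi)g_i\varphi$ and
\begin{equation}\label{3.11}
LV=\gamma'(\varphi)L\varphi+\gamma''(\varphi)\sum_{i=1}^m(g_i\varphi)^2,
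\end{equation}
which gives \eqref{2.2}.

\textbf{Step 4}: (c)$\Rightarrow$(d). By \eqref{2.2}, at each $x\ne0$ we have, for some $i$,
\begin{equation}\label{3.12}
g_iV\ne0,\quad\text{or}\quad fV<0,\quad\text{or}\quad g_i^2V<0 .
\end{equation}
In the first two cases some constant input makes $DV(x)F(x,u)$ negative, and \eqref{1.5} follows. Otherwise $(g_iV)(x)=0$ and $(g_i^2V)(x)<0$. Then there is $b>0$ such that $V<V(x)$ along the integral curve of $g_i$ from $x$, for parameter values in $(0,b]$. Apply the constant input $(b/\tau)e_i$ on $[0,\tau]$. After rescaling time to $[0,b]$, the trajectory solves $\dot y=g_i(y)+(\tau/b)f(y)$, so it converges uniformly to that curve as $\tau\to0$. Hence \eqref{1.5} holds for all small $\tau$.

\textbf{Step 5}: (d)$\Rightarrow$P. Fix $x\ne0$. Let $v$ be the infimum of $V$ over the states that can be reached from $x$ inside $\{V<3V(x)\}$, so that $v\le V(x)$. Suppose that $v>0$. By properness, some minimizing sequence $y_l$ converges to a point $y$ with $V(y)=v$. Take an input satisfying \eqref{1.5} at $y$. For large $l$, it steers $y_l$ into $\{V<v\}$ inside $\{V<3V(x)\}$, a contradiction. Thus $v=0$. Since $V$ is positive definite and proper, Property P follows. \hfill$\blacksquare$

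\medskip
\textbf{Proof of Proposition 3:} (i) Apply Lemma 2 with $G=\{\A\varphi>0\}$ and $E=\overline\Omega\setminus B$. We have $\Psi>0$ on $K$ and $\Psi<0$ on $\partial\Omega$. In Case A this requires the constant $\lambda$ to be small, and we also take $\lambda\le\min_E\lambda_0$. Let the gaps of the partition be at most $\tau$, and let $x(0)\in K$. Up to the first sampling instant at which the state is in $B$, \eqref{3.8} gives $\Psi(x(t))\ge e^t\Psi(x(0))>0$, so the trajectory does not meet $\partial\Omega$. Such an instant exists because $\Psi$ is bounded on $\overline\Omega$.

(ii) Let $K\subset\D$ be compact. Take $\varphi$ from Lemma 1, scaled so that $\varphi\le1$, and subtract from each component a constant $c>0$ so small that $\varphi_1-c>0$ on $K$. Since $\A(\varphi-c)=\A\varphi+c$, the resulting tuple satisfies \eqref{2.7}. All these inequalities are strict and are imposed on compact sets. They persist when the tuple is approximated by polynomials, uniformly on $\overline\Omega$ together with two derivatives.

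(iii) We first show that any $\varphi,\psi\in\F$ are dominated on $\overline\Omega$ by a third element of $\F$. For $\eta>0$ put
\[
\zeta_j:=\eta\log\big(e^{\varphi_j/\eta}+e^{\psi_j/\eta}\big),\qquad p_j:=e^{(\varphi_j-\zeta_j)/\eta}\in(0,1).
\]
Direct computation and convexity give
\[
\begin{gathered}
\max\{\varphi_j,\psi_j\}<\zeta_j\le p_j\varphi_j+(1-p_j)\psi_j+\eta\log2,\\
L_j\zeta_j\ge p_jL_j\varphi_j+(1-p_j)L_j\psi_j .
\end{gathered}
\]
Consequently, by \eqref{2.5},
\[
(\A\zeta)_j\ge p_j(\A\varphi)_j+(1-p_j)(\A\psi)_j-N\eta\log2 .
\]
For small $\eta$ the tuple $\zeta$ satisfies \eqref{2.7}, and a polynomial approximation of $\zeta$ is the required element.

Let $\varphi^*(x):=\sup_{\varphi\in\F}\varphi_1(x)$ for $x\in\Omega$. Negative constants belong to $\F$, so $0\le\varphi^*\le1$. By (i) and (ii), $\D=\{\varphi^*>0\}$. By the Lindel\"of property, $\varphi^*$ is the supremum over a countable subfamily. The preceding paragraph then shows that it is the limit of an increasing sequence of first components of elements of $\F$. Monotone convergence gives $\sup_\F\int_\Omega\varphi_1\,dx=\int_\Omega\varphi^*dx$. For every $c>0$,
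\[
\mathrm{vol}(\D\setminus\D_{\varphi^d})\le\mathrm{vol}\{0<\varphi^*\le c\}+\frac1c\int_\Omega(\varphi^*-\varphi_1^d)\,dx .
\]
Let $d\to\infty$ and then $c\to0$.

(iv) We use Putinar's theorem \cite{Put}: if $S=\{q_1\ge0,\dots,q_l\ge0\}$, where the $q_i$ are polynomials and one of them has the form $R^2-|x|^2$, then every polynomial which is positive on $S$ can be written as $\sigma_0+\sum\sigma_iq_i$, with each $\sigma_i$ a sum of squares. Each of the three sets in \eqref{2.7} has such a description.

In the $d$-th program we maximize $\int_\Omega\varphi_1dx$ subject to the existence of such representations, on the respective sets, for
\[
(\A\varphi)_j-1/d,\quad -\varphi_j-1/d,\quad 1-\varphi_j-1/d,
\]
$j=1,\dots,N$, with all $\varphi_j$ and $\sigma_i$ of degree at most $2d$. Since $\A$ is linear, this is a semidefinite program. The tuple $\varphi\equiv-1$ is feasible, and every feasible tuple lies in $\F$. By Putinar's theorem, each element of $\F$ is feasible for all large $d$. Hence solutions that are optimal up to $1/d$ form a maximizing sequence in $\F$. \hfill$\blacksquare$

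\medskip
\textbf{Proof of Proposition 4:} Let $\beta_0,\beta_1,\dots,\beta_m$ be the degrees of $f,g_1,\dots,g_m$. On $\R^n\setminus\{0\}$ define
\[
\hat L:=\varrho^{-\beta_0}f+\sum_{i=1}^m\varrho^{-2\beta_i}g_i^2 .
\]
This operator agrees with $L$ at the points of $\Sigma$, and $\hat L(\psi\circ\Delta_s)=(\hat L\psi)\circ\Delta_s$.

Assume GAC. Apply Lemma 1 to $\hat L$, with $\Omega=\R^n\setminus\{0\}$, $B=\{0<\varrho<1/2\}$ and $K=\{1\le\varrho\le2\}$. We obtain a nonnegative $\psi\in C_c^\infty(\Omega)$, positive on $K$, and constants $c,C>0$ such that $\hat L\psi\ge c$ on $K$, $\hat L\psi\ge0$ outside $B$, and $\hat L\psi\ge-C$ on $B$. We average over dilations, as in Rosier's construction \cite{Ros}:
\[
\hat\varphi(x):=\int_0^\infty s^{p-1}\psi(\Delta_sx)\,ds .
\]
This function is smooth and positive on $\Omega$, and $\hat\varphi\circ\Delta_s=s^{-p}\hat\varphi$. For $x\in\Sigma$,
\[
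(L\hat\varphi)(x)=\int_0^\infty s^{p-1}(\hat L\psi)(\Delta_sx)\,ds\ge c-2^{-p}C,
\]
which is positive for large $p$. Fix such a $p$. Formula \eqref{2.8} with $\hat\varphi$ in place of $q$ returns $\hat\varphi$. Hence any polynomial $q$ that is sufficiently close to $\hat\varphi$ in $C^2$ on a compact neighborhood of $\Sigma$ has the required properties.

Conversely, let $\varphi$ be as in the statement. It is a pole function. The functions $f\varphi$ and $g_i^2\varphi$ are homogeneous, so their signs are constant on each ray $\{\Delta_sx:s>0\}$. Thus at every $x\neq0$ at least one of them is positive, and $V:=1/\varphi$ satisfies \eqref{3.12}. Steps 4 and 5 in the proof of Propositions 1 and 2 use only \eqref{3.12} and do not require smoothness of $V$ at zero. They give Property P, and hence GAC.

Finally, $\varrho^{2\alpha}$ is a polynomial. So, for fixed $p$, the restrictions of $\varphi$ and $L\varphi$ to the compact algebraic set $\Sigma$ are given by polynomials which depend linearly on $q$. After scaling $q$, we may assume that $\varphi>1$ and $L\varphi>1$ on $\Sigma$. Requiring Putinar representations of $\varphi-1$ and $L\varphi-1$ on $\Sigma$, with $q$ and the sums of squares of degree at most $2d$, gives one linear matrix inequality for each pair $(p,d)$. Some member of this family is feasible exactly when suitable $p$ and $q$ exist. \hfill$\blacksquare$

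\section{An illustrative example}
We add a repelling drift to Artstein's circles \cite{Art}. Consider the planar single-input system $\dot x=f(x)+ug(x)$ with
\begin{equation}\label{4.1}
f(x)=\frac{|x|^2}{2(1+|x|^2)}\begin{pmatrix}x_1\\x_2\end{pmatrix},\quad
g(x)=\begin{pmatrix}x_1^2-x_2^2\\2x_1x_2\end{pmatrix}.
\end{equation}

CLAIM: (i) The function $\varphi=|x|^{-2}$ satisfies \eqref{2.1}, and $V=|x|^2$ satisfies \eqref{2.2}.

(ii) The system is GAC with inputs in $[-1,1]$.

(iii) For every positive definite $V$ of class $C^1$ there is $x\ne0$ with $(gV)(x)=0$ and $(fV)(x)>0$.

\emph{Proof of Claim}: On $\R^2\setminus\{0\}$ introduce the coordinates $a+\mathrm{i}b:=-1/(x_1+\mathrm{i}x_2)$. Then $a^2+b^2=|x|^{-2}$, and the system becomes
\begin{equation}\label{4.2}
\dot a=-ca+u,\quad \dot b=-cb,\quad c:=\frac1{2(1+a^2+b^2)} .
\end{equation}

(i) We have $\varphi=a^2+b^2$, so $L\varphi=2-\varphi/(1+\varphi)>1$. The assertion about $V=1/\varphi$ follows from \eqref{3.11}.

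(ii) Use the constant input $u=1$ if $a(0)\ge0$, and $u=-1$ otherwise. Since $|ca|\le1/4$ and $|cb|\le1/4$, the quantity $|a|+|b|$ grows at rate at least $1/2$. Therefore
\[
|x(t)|\le\frac{\sqrt2}{|x(0)|^{-1}+t/2}.
\]

(iii) Suppose that there is no such point. By \eqref{4.2}, in the half plane $b>0$ the equality $\partial_aV=0$ then implies $\partial_bV\ge0$. We have $V\to0$ as $a^2+b^2\to\infty$. So $M(b):=\max_aV(a,b)$ is well defined, positive and continuous for $b>0$, and it tends to zero as $b\to\infty$. If $a^*$ is a maximizer, then $\partial_aV(a^*,b)=0$, and the lower right Dini derivative of $M$ at $b$ is at least $\partial_bV(a^*,b)\ge0$. Thus $M$ is nondecreasing, a contradiction. \hfill$\blacksquare$

By (iii), no choice of $V$ satisfies \eqref{1.2}, or the hypotheses of \cite[Proposition 3]{TT} or of \cite[Proposition 2]{CT}, although the function $|x|^2$ satisfies \eqref{2.2}. Moreover, from a point as in (iii), $V$ increases during a fixed short time along all trajectories with $|u|\le1$. In view of (ii), statement (d) of Proposition 1 therefore cannot be added to Proposition 2.

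\section{Conclusion}
For smooth affine systems with unconstrained inputs, the Artstein--Sontag condition becomes necessary and sufficient for sampled-data stabilizability once the terms $g_i^2V$ are added to $fV$. A suitable $V$ can then always be obtained from one linear differential inequality. For inputs in a polytope containing zero, a linear system of inequalities plays the same role. Bounds on the degrees of the polynomial certificates are not obtained here.

\end{document}
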